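# Sharp approximability thresholds for low-rank optimization with bounded condition number

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much accuracy a polynomial-time method can gain by increasing the rank. The cost function is smooth and strongly convex with condition number at most $\kappa$, the reference rank $r$ is part of the input, and the output may have rank $\lceil tr\rceil$, where $1\le t\le\kappa$. Up to any fixed tolerance, a first-order algorithm achieves
$$\alpha=\Big(\sqrt{\kappa t}-\sqrt{(\kappa-1)(t-1)}\Big)^2$$
times the optimality gap of the best rank-$r$ matrix. For $t<\kappa$, achieving any smaller factor is NP-hard, already for an explicit family of piecewise quadratic costs. For weighted low-rank approximation with a general weighting matrix, and for sparse least squares, both ends of this curve remain exact and the rest is tight within a factor of 16. In particular, unless P = NP, the best rank-$r$ error can be approached to every fixed relative accuracy in polynomial time if and only if $t\ge\kappa$.

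**Keywords:** low-rank optimization; rank adaptation; weighted low-rank approximation; sparse least squares; hardness of approximation

## 1 Introduction

The subject of this paper is the problem
$$\min_{X\in\mathbb R^{m\times n},\ \operatorname{rank}(X)\le r} f(X),\tag{1}$$
where $f$ is smooth and strongly convex with condition number at most $\kappa$. The main example is weighted low-rank approximation,
$$f(X)=\operatorname{vec}(X-A)^TW\operatorname{vec}(X-A),\qquad I\preceq W\preceq\kappa I.\tag{2}$$
Its counterpart for vectors is sparse least squares.

Zhou, Huang, Gallivan, Van Dooren and Absil [ZHG+16] proposed a rank-adaptive method whose parameters trade a smaller rank against a higher accuracy, and they tested it on (2). Their analysis concerns stationarity. It leaves open which trade-offs an efficient method can guarantee: if the rank may grow to $tr$, how close can one get to the best error of rank $r$?

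Most known guarantees ask for a rank that suffices to match that error. Iterative hard thresholding succeeds with $t=O(\kappa^2)$ [JTK14]. Liu and Barber [LB20] reached every $t>2\kappa-1$ and showed that this is optimal within their class of thresholding iterations. Other bounds that are linear in $\kappa$ appear in [AS21, AS22]. These results need only restricted versions of smoothness and strong convexity.

On the negative side, weighted low-rank approximation [GG11] and sparse least squares [Nat95, FKT15] are hard, but those reductions do not keep $\kappa$ fixed. A bound in terms of a restricted eigenvalue, with no increase of the sparsity, is given in [ZWJ14]. Axiotis and Sviridenko [AS21] conjectured that the linear dependence on $\kappa$ cannot be improved in polynomial time for the sparse problem. Lin, Mirrokni and Woodruff [LMW26] ruled out $t=O(\kappa^{1-\gamma})$, $\gamma>0$, under a form of the Small-Set Expansion Hypothesis of [RS10].

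We obtain sharp thresholds, with hardness resting only on P ≠ NP. For smooth strongly convex costs and $1\le t\le\kappa$, the threshold $\alpha$ for the approximation factor satisfies
$$\operatorname{arcosh}\sqrt\alpha+\operatorname{arcosh}\sqrt t=\operatorname{arcosh}\sqrt\kappa$$
(Theorem 3, Corollary 4 and Theorem 7). For the quadratic problem (2), Theorem 10 gives the following.

1. For every $t<\kappa$, it is NP-hard to come within some fixed factor $\rho>1$ of the best rank-$r$ error. For $t=\kappa$, every fixed $\rho>1$ is achievable.
2. For $t=1$, every factor below $\kappa$ is NP-hard. The truncated SVD of $A$, which ignores the weights, therefore has the best possible worst-case guarantee.
3. For $1\le t\le\kappa$, the threshold lies between $\kappa/(16t)$ and $\kappa/t$.

The same statements hold for sparse least squares (Corollary 11). This proves the conjecture of [AS21] under P ≠ NP, with the exact constant. The main tool is Theorem 8: the small-set expansion problem becomes NP-hard when the random-walk matrix is replaced by an orthogonal projector.

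In the hard instances, $r$ grows with the input and $W$ is not restricted to be diagonal. The algorithm controls the rank of its output, but not that of its auxiliary iterates.

Section 2 fixes the setting. The algorithm is described in Section 3 and analyzed in Section 4. Section 5 contains the reductions, Section 6 applies them to (2), and Section 7 lists open questions.

## 2 Notation, Definitions, and Standing Assumptions

The rational numbers $\kappa>1$ and $t\ge1$ are fixed. Given $r\ge1$, we write $k:=\lceil tr\rceil$. The Frobenius and Euclidean norms are denoted by $\|\cdot\|$, the all-ones vector by $\mathbf 1$, and the indicator vector of a set $C$ by $\mathbf 1_C$.

**Assumption 1.** *The function $f$ is differentiable and, for all $Y,Z\in\mathbb R^{m\times n}$,*
$$\|Y-Z\|^2\le f(Y)-f(Z)-\langle\nabla f(Z),Y-Z\rangle\le\kappa\|Y-Z\|^2 .$$

Every smooth strongly convex function with condition number at most $\kappa$ satisfies this after scaling. We let $f_*$ be the unconstrained minimum of $f$ and set
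$$\operatorname{opt}_r:=\min_{\operatorname{rank}(Y)\le r}f(Y)-f_*.$$

Complexity statements refer to two families with rational data. The first is (2). The second is
$$f(X)=\|X-A\|^2+(\kappa-1)\operatorname{dist}(X,P)^2,\tag{3}$$
where $P$ is a polyhedron that contains $A$ and is given by linear inequalities. The squared distance to a closed convex set is convex and has a 2-Lipschitz gradient, so both families satisfy Assumption 1. In both, $A$ is the minimizer and $f_*=0$. Values and gradients of (3) can be computed in polynomial time by convex quadratic programming [KTK79].

**Definition 1** (approximation)**.** *A $(t,\rho)$-approximation algorithm takes $f$ and $r$ and returns a rational matrix $X$ with $\operatorname{rank}(X)\le k$ and $f(X)-f_*\le\rho\operatorname{opt}_r$. We call $(t,\rho)$-approximation NP-hard for a family if a polynomial-time algorithm of this kind implies P = NP.*

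**Definition 2** (trade-off curve)**.** *We set $\alpha:=\big(\sqrt{\kappa t}-\sqrt{(\kappa-1)(t-1)}\big)^2$ if $t\le\kappa$, and $\alpha:=1$ if $t\ge\kappa$.*

## 3 A Fractional Rank-Reduction Algorithm

### 3.1 Algorithm description

An ordinary rank reduction keeps or discards each singular value. Algorithm 1 instead gives the $i$th singular value a share $p_i\in[0,1]$ of the rank budget $r$ and shrinks it accordingly.

> **Algorithm 1** Fractional rank reduction
>
> **Require:** a matrix $B$ and an integer $r\ge1$.
>
> 1. Compute a compact SVD $B=\sum_i\sigma_iu_iv_i^T$, with all $\sigma_i>0$.
> 2. If $\operatorname{rank}(B)\le r$, set all $p_i\leftarrow1$. Otherwise set
> $$p_i\leftarrow\min\Big\{1,\max\Big\{0,\frac{\kappa\sigma_i/\lambda-1}{\kappa-1}\Big\}\Big\},$$
> with $\lambda>0$ chosen so that $\sum_ip_i=r$.
> 3. Set $c_i\leftarrow\kappa\sigma_i/(1+(\kappa-1)p_i)$.
> 4. Return $\sum_ip_ic_iu_iv_i^T$.

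> **Algorithm 2** Main iteration
>
> **Require:** $Z_0\in\mathbb R^{m\times n}$ and integers $r,N\ge1$.
>
> 1. **for** $j=0,\dots,N-1$ **do**
> 2. $\quad B_j\leftarrow Z_j-\nabla f(Z_j)/(2\kappa)$;
> 3. $\quad X_j\leftarrow$ a best approximation of $B_j$ of rank at most $k$;
> 4. $\quad Z_{j+1}\leftarrow$ Algorithm 1$(B_j,r)$;
> 5. **end for**
> 6. Return an $X_j$ with the smallest value of $f$.

The sequence $\{Z_j\}$ is a proximal gradient iteration for a known convex relaxation of (1), based on the spectral support norm of order $r$ [AFS12, MPS16, LO16]. The analysis does not rely on this interpretation. Its purpose is to bound exactly the loss incurred in line 3.

### 3.2 Termination analysis

Only the existence of $\lambda$ needs to be checked. The sum $\sum_ip_i$ is a continuous piecewise linear function of $1/\lambda$. It equals $0$ for large $\lambda$ and $\operatorname{rank}(B)>r$ for small $\lambda$. A suitable $\lambda$ therefore exists, and it can be found by sorting the breakpoints. Each iteration of Algorithm 2 uses one gradient, one SVD and one function value.

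## 4 Convergence Analysis

The first lemma explains where $\alpha$ comes from. It is used for both the upper and the lower bound.

**Lemma 1.** *We have $\alpha\ge1$ and*
$$(1-tp)\big(1+(\kappa-1)p\big)\le\alpha(1-p)\qquad\text{for all }p\in[0,1].\tag{4}$$
*If $t<\kappa$, then $\alpha\le\kappa/t$, and (4) fails at some rational $p\in(0,1)$ when $\alpha$ is replaced by any smaller number.*

*Proof.* The left-hand side of (4) equals $1-p+(\kappa-t)p-t(\kappa-1)p^2$. This settles the case $t\ge\kappa$.

For $t<\kappa$, put $x=\sqrt{t(\kappa-1)}$ and $y=\sqrt{\kappa(t-1)}$. Then $x^2-y^2=\kappa-t>0$ and $\alpha=1+(x-y)^2$. The right-hand side of (4) minus the left-hand side is $(x-y-xp)^2$, which proves (4).

If $t>1$, equality holds at $p=1-y/x\in(0,1)$. If $t=1$, the left-hand side divided by $1-p$ tends to $\kappa=\alpha$ as $p\to1$. The last claim follows by continuity.

Finally, write $\sqrt\kappa=\cosh a$ and $\sqrt t=\cosh b$ with $a>b\ge0$. Then $\sqrt\alpha=\cosh(a-b)\le\cosh a/\cosh b$. □

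**Lemma 2.** *Let $Z$ be the output of Algorithm 1$(B,r)$, let $X$ be a best approximation of $B$ of rank at most $k$, and let $\psi:=\sum_i(1-p_i)c_i\sigma_i$. Then*
$$\kappa\|X-B\|^2\le\alpha\psi,\tag{5}$$
*and every $Y$ of rank at most $r$ satisfies*
$$\kappa\|Y-B\|^2-(\kappa-1)\|Y-Z\|^2\ge\psi.\tag{6}$$

*Proof.* The numbers $q_i:=\min\{1,tp_i\}$ lie in $[0,1]$ and sum to at most $k$. Hence $\|X-B\|^2\le\sum_i(1-q_i)\sigma_i^2$. By (4),
$$\kappa(1-q_i)\sigma_i^2=(1-q_i)\big(1+(\kappa-1)p_i\big)c_i\sigma_i\le\alpha(1-p_i)c_i\sigma_i .$$
Summing over $i$ gives (5).

Next, $\sum_ip_ic_i^2$ is the sum of the $r$ largest $c_i^2$, padded with zeros if necessary. This is clear if $\operatorname{rank}(B)\le r$. Otherwise it holds because $\sum_ip_i=r$, with $c_i\ge\lambda$ whenever $p_i>0$ and $c_i\le\lambda$ whenever $p_i<1$.

The matrix $G:=\kappa B-(\kappa-1)Z$ equals $\sum_ic_iu_iv_i^T$. The Eckart–Young theorem therefore gives $\|Y\|^2-2\langle Y,G\rangle\ge-\sum_ip_ic_i^2$. It follows that the left-hand side of (6) is at least
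$$\sum_i\big(\kappa\sigma_i^2-(\kappa-1)p_i^2c_i^2-p_ic_i^2\big)=\sum_i\kappa\sigma_i(\sigma_i-p_ic_i)=\psi.\qquad\square$$

**Theorem 3.** *Under Assumption 1, the output $X$ of Algorithm 2 has rank at most $k$ and satisfies, for every $Y$ of rank at most $r$,*
$$f(X)-f_*\le\alpha\Big(f(Y)-f_*+\frac{\kappa-1}{N}\|Y-Z_0\|^2\Big).$$
*If $Z_0$ is the unconstrained minimizer, then $f(X)-f_*\le\alpha\big(1+\frac{\kappa-1}{N}\big)\operatorname{opt}_r$.*

*Proof.* Set $e_j:=f(Z_j)-\|\nabla f(Z_j)\|^2/(4\kappa)$. Completing the square in Assumption 1 gives, for every matrix $U$,
$$e_j+\kappa\|U-B_j\|^2-(\kappa-1)\|U-Z_j\|^2\le f(U)\le e_j+\kappa\|U-B_j\|^2.\tag{7}$$
The choice $U=B_j$ shows that $e_j\ge f_*$.

Let $\psi_j$ be the quantity of Lemma 2 for $B_j$. The upper bound in (7), together with (5) and $\alpha\ge1$, yields
$$f(X_j)-f_*\le\alpha(e_j-f_*+\psi_j).\tag{8}$$
The lower bound in (7) and (6) yield
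$$e_j+\psi_j\le f(Y)+(\kappa-1)\big(\|Y-Z_j\|^2-\|Y-Z_{j+1}\|^2\big).\tag{9}$$
Inserting (9) in (8) and averaging over $j$ proves the first claim. If $Z_0$ is the minimizer, then $\|Y-Z_0\|^2\le f(Y)-f_*$, and the second claim follows. □

**Corollary 4.** *For every fixed $\rho>\alpha$, the families (2) and (3) admit a polynomial-time $(t,\rho)$-approximation algorithm.*

*Proof.* If $\operatorname{rank}(A)\le r$, return $A$. Otherwise run Algorithm 2 from $Z_0=A$, with a constant $N$ such that $\alpha(1+(\kappa-1)/N)<\rho$.

It remains to account for rounding. Let $\ell$ be the input length. Then $\operatorname{opt}_r\ge\sigma_{r+1}(A)^2\ge2^{-\operatorname{poly}(\ell)}$, and all matrices involved have norm at most $2^{\operatorname{poly}(\ell)}$. Compute each SVD with backward error $\eta$, and round $Z_{j+1}$ and the rank-$k$ factors of $X_j$ to accuracy $\eta$. This perturbs (8) and (9) by at most $2^{\operatorname{poly}(\ell)}\eta$. Polynomially many digits therefore suffice. □

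## 5 Hardness Analysis

Section 5.1 shows that $\alpha$ is optimal for (3). Section 5.2 gives the construction needed for quadratic costs. Both rest on the two lemmas below.

A *formula* means a 3-CNF formula with three distinct variables in each clause. In the clause–variable game, one player receives a uniformly random clause and returns one of its seven satisfying assignments. A second player receives a uniformly random variable of that clause and returns a value for it. They win if the answers agree. In the $u$-fold game they receive $u$ independent pairs of questions at once and must win all of them.

We use the following consequence of the PCP theorem [ALM+98] and the parallel repetition theorem [Raz98]; see also [Hås01].

> *There is a constant $c\in(0,1)$ such that it is NP-hard to distinguish satisfiable formulas from formulas whose $u$-fold game has value at most $c^u$ for every $u\ge1$.*

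Formulas of the second kind are called *far*. To prove that $(t,\rho)$-approximation is NP-hard, it suffices to compute from a formula, in polynomial time, an instance and a number $\theta$ such that
$$\operatorname{opt}_r\le\theta\ \text{ if it is satisfiable},\qquad\operatorname{opt}_k>\rho\theta\ \text{ if it is far}.\tag{10}$$

The next lemma is a version of a known argument. It combines Khot's smooth label cover [Kho02] with the linear constraints and the decoding of [GRSW16, BRS17]. We prove the form that we need.

**Lemma 5.** *Let $\tau,\beta\in(0,1)$ and $\Lambda\ge1$. There are an integer $R$, which can be taken arbitrarily large, and a polynomial-time map from formulas to pairs $(V,\mathcal A)$ with the following properties. The set $V$ is finite, and $\mathcal A$ is a rational linear space of families $a=(a_v)_{v\in V}$ with $a_v\in\mathbb R^R$.*

*(i) If the formula is satisfiable, then $\mathcal A$ contains a family in which every $a_v$ is a canonical basis vector.*

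*(ii) If the formula is far and $a\in\mathcal A$, then at most a fraction $\beta$ of the $v\in V$ satisfy both $\|a_v\|^2\le\Lambda$ and $\|a_v\|_\infty>\tau$.*

*Proof.* Choose $u$ with $c^u\le\beta\tau^2/(32\Lambda)$. Put $J:=16^{u+1}\Lambda/\tau^2$ and take any integer $h\ge J^2u$.

Let $V$ be the set of $h$-tuples of clauses. A label of $v\in V$ consists of one satisfying assignment for each of its $h$ entries, so there are $R=7^h$ labels. A random neighbor $w$ of $v$ is obtained by choosing $u$ of the $h$ positions uniformly and replacing each chosen clause by a uniformly random one of its variables. Restriction defines a map $\pi_{vw}$ from labels of $v$ to labels of $w$.

Each fiber of $\pi_{vw}$ has at most $4^u$ elements. Two distinct labels of $v$ have the same image with probability at most $u/h$, since they differ at some position and that position must be chosen. If the formula is far, then any labeling satisfies $\pi_{vw}(\ell_v)=\ell_w$ with probability at most $c^u$, for uniform $v$ and a random neighbor $w$. Indeed, conditioning on the chosen positions and on the other clauses leaves the $u$-fold game.

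Let $\mathcal A$ consist of the families $a$ for which the numbers
$$b_{w,j}:=\sum_{i:\ \pi_{vw}(i)=j}a_{v,i}$$
do not depend on the choice of $v$ among those having $w$ as a neighbor. A satisfying assignment induces consistent labels, which proves (i).

For (ii), let $V'$ be the set of $v$ with the two stated properties. Give each $v\in V'$ a label $\ell_v$ with $|a_{v,\ell_v}|>\tau$. Give each $w$ a uniformly random label from $L_w:=\{j:|b_{w,j}|>\tau/2\}$ if this set is nonempty. All other labels are arbitrary.

Fix $v\in V'$. The set $I_v:=\{i:|a_{v,i}|>\tau4^{-u-1}\}$ has at most $J$ elements. Hence $\pi_{vw}$ is injective on $I_v$ with probability at least $1-J^2u/(2h)\ge1/2$.

When it is injective, each $b_{w,j}$ is the sum of at most one coefficient indexed by $I_v$ and a remainder of modulus at most $\tau/4$. Thus $\pi_{vw}(\ell_v)\in L_w$. Moreover, each element of $L_w$ is the image of some $i$ with $|a_{v,i}|>\tau/4$, so $|L_w|\le16\Lambda/\tau^2$. Averaging over $v$, $w$ and the random labels gives
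$$\frac{|V'|}{|V|}\cdot\frac{\tau^2}{32\Lambda}\le c^u,$$
which is (ii). □

We now turn families into vectors. Let $p\in(0,1)$ be rational and let $d\ge1$ be an integer. Let $v_1,\dots,v_d$ be uniform in $V$. For $l\le d$ and $i\le R$, let $\xi_{l,i}$ be a Bernoulli variable of mean $p/d$. All these variables are independent.

They can be realized on the set $\Omega(p,d):=V^d\times\{1,\dots,M\}^{dR}$ with the uniform distribution, where $M$ is the denominator of $p/d$. For fixed $p$, $d$ and $R$, this set has polynomial size, and it has at least $2^R$ elements. Define
$$T_da:=\sum_{l=1}^d\sum_{i=1}^Ra_{v_l,i}\Big(\xi_{l,i}-\frac pd\Big),\qquad|a|^2:=\frac1{|V|}\sum_{v\in V}\|a_v\|^2 .$$
We regard $T_da$ both as a random variable and as a vector indexed by $\Omega(p,d)$.

**Lemma 6.** *Let $a$ be any family, not necessarily in $\mathcal A$.*

*(i) We have $\mathbb E\,T_da=0$ and $\mathbb E(T_da)^2=p(1-p/d)|a|^2$.*

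*(ii) If $|a|\le1$, and $\|a_v\|^2\le d$ and $\|a_v\|_\infty^2\le p$ for all $v$, then $\mathbb E(T_da)^4\le7p^2$.*

*(iii) If every $a_v$ is a canonical basis vector, then $T_da+p$ is binomial with parameters $d$ and $p/d$.*

*Proof.* Conditionally on $v_1,\dots,v_d$, the terms of $T_da$ are independent and centered. Claims (i) and (iii) follow.

For (ii), put $Q:=\sum_l\|a_{v_l}\|^2$. The second and fourth moments of $\xi_{l,i}-p/d$ are at most $p/d$. The conditional fourth moment of $T_da$ is therefore at most $3(p/d)^2Q^2+(p/d)\,pQ$. Now $\mathbb EQ\le d$ and $\mathbb EQ^2\le d^2+d\,\mathbb E\|a_{v_1}\|^4\le2d^2$, which gives (ii). □

### 5.1 Hardness analysis with one scale

**Theorem 7.** *If $1\le t<\kappa$ and $1\le\rho<\alpha$, then $(t,\rho)$-approximation is NP-hard for the family (3).*

*Proof.* By Lemma 1 there is a rational $p\in(0,1)$ such that
$$1-tp>\rho\,\frac{1-p}{1+(\kappa-1)p}.\tag{11}$$
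Let $\eta>0$ be small. Apply Lemma 5 with $\Lambda=p^{-2}$, $\tau=\eta^2$ and $\beta=\eta^2p$, taking $R$ so large that $n:=|\Omega(p,1)|\ge1/\eta$. Set $r:=pn$, which is an integer, $A:=I_n$, and
$$P:=\{I+\operatorname{Diag}(T_1a):\ a\in\mathcal A,\ \|a_v\|_1\le1/p\text{ for all }v\}.$$
Since $T_1$ is injective and $R$ is constant, a description of $P$ by linear inequalities can be computed in polynomial time.

*Case 1: the formula is satisfiable.* Take $a$ from Lemma 5(i). Then $T_1a+p\mathbf 1$ is the indicator of a set of size $r$. Put $z:=\kappa p/(1+(\kappa-1)p)\in(0,1)$ and $Y:=(z/p)\operatorname{Diag}(T_1a+p\mathbf 1)$. This matrix has rank $r$, and
$$Y-I=(z-1)I+\operatorname{Diag}\big(T_1(za/p)\big).$$
The two terms are orthogonal, and the second belongs to $P-I$. Hence
$$\operatorname{opt}_r\le n\Big(\kappa(1-z)^2+z^2\,\frac{1-p}{p}\Big)=\kappa n\,\frac{1-p}{1+(\kappa-1)p}=:\theta .$$

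*Case 2: the formula is far.* Every family in the definition of $P$ satisfies $\|a_v\|^2\le\|a_v\|_\infty/p\le\Lambda$ for all $v$. Lemma 5(ii) gives $|a|^2\le\tau/p+\beta\Lambda=2\eta^2/p$. By Lemma 6(i), all of $P$ lies within distance $2\eta\sqrt n$ of $I$.

A matrix $X$ of rank at most $k$ satisfies $\|X-I\|^2\ge n-k\ge n(1-tp-\eta)$. For small $\eta$ we obtain
$$\operatorname{opt}_k\ge\kappa n\big(\sqrt{1-tp-\eta}-2\eta\big)^2 .$$
By (11), this exceeds $\rho\theta$ when $\eta$ is a sufficiently small constant. Thus (10) holds. □

### 5.2 Hardness analysis with many scales

A quadratic cost cannot impose the $\ell_1$ constraints that define $P$. Without them, a family $a$ may concentrate on a small part of $V$. The vector $T_1a$ may then correlate with a small set even though the formula is far.

We remove this obstacle by using many widely separated values of $d$ at once. A block $a_v$ can cause trouble only for the scale $d$ that is comparable to $\|a_v\|^2$, whereas it contributes to the norm at every scale.

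**Theorem 8.** *Let $K\ge1$ and $\epsilon\in(0,1)$. There are a constant $\delta>0$ and a polynomial-time map from formulas to triples $(n,b,\Pi)$ with the following properties. The integer $b$ satisfies $\max\{1/\epsilon,\delta n\}\le b\le\epsilon n$, and $\Pi$ is a rational orthogonal projector on $\mathbb R^n$ with $\Pi\mathbf 1=0$.*

*(i) If the formula is satisfiable, then some set $C$ of size $b$ satisfies $\|\Pi\mathbf 1_C\|^2\ge(1-\epsilon)b$.*

*(ii) If the formula is far, then every set $C$ of size at most $Kb$ satisfies $\|\Pi\mathbf 1_C\|^2\le\epsilon b$.*

*Proof.* Choose an integer $D\ge4096K^3/\epsilon^2$. Put $p:=1/D$ and $d_j:=D^{2j}$ for $0\le j\le D$. Apply Lemma 5 with
$$\Lambda=d_D,\qquad\beta=1/d_D,\qquad\tau=\sqrt p,$$
taking $R$ so large that $2^R\ge2D/\epsilon$. Give the uniform distribution to
$$\Omega:=\{0,\dots,D-1\}\times\prod_{j=0}^{D-1}\Omega(p,d_j),$$
and define $(Ta)(j,\omega_0,\dots,\omega_{D-1}):=(T_{d_j}a)(\omega_j)$. Thus $Ta$ is $T_{d_j}a$ at a uniformly random scale $j$.

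Let $n:=|\Omega|$ and let $\Pi$ be the orthogonal projector onto $T\mathcal A$. It is computable in polynomial time, and $\Pi\mathbf 1=0$ by Lemma 6(i).

For any family $a$ of canonical basis vectors, $y:=Ta+p$ is integer-valued and nonnegative. By Lemma 6(iii), its distribution does not depend on the family, and
$$\mathbb Ey=p,\qquad\mathbb E\,y(y-1)\le p^2 .$$
Let $b$ be the number of points where $y\ge1$. The inequalities $y-y(y-1)/2\le\mathbf 1_{\{y\ge1\}}\le y$ give $pn/2\le b\le pn$. The required bounds on $b$ follow, with $\delta:=p/2$.

*Case 1: the formula is satisfiable.* Take $a\in\mathcal A$ from Lemma 5(i) and let $C:=\{y\ge1\}$. Then $\mathbf 1_C-Ta=p-(y-1)_+$. Since $(y-1)_+^2\le y(y-1)$,
$$\|(I-\Pi)\mathbf 1_C\|^2\le\|\mathbf 1_C-Ta\|^2\le2p^2n\le4pb\le\epsilon b .$$
This proves (i).

*Case 2: the formula is far.* Let $a\in\mathcal A$ with $|a|=1$, and put $s:=Ta$. At scale $j$, divide $V$ into three classes:

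- $v$ is *light* if $\|a_v\|^2\le d_j$ and $\|a_v\|_\infty\le\tau$;
- $v$ is *critical* if $d_j<\|a_v\|^2\le d_{j+1}$;
- $v$ is *exceptional* otherwise.

Splitting $a$ according to these classes at each scale gives $s=s_1+s_2+s_3$. We bound the three terms in different norms.

For the light part, Lemma 6(ii) applies at every scale, so $\mathbb Es_1^4\le7p^2$.

Each $v$ is critical for at most one of the $D$ scales. Lemma 6(i) therefore gives $\mathbb Es_2^2\le p|a|^2/D=p^2$.

An exceptional $v$ satisfies either $\|a_v\|^2>d_{j+1}$, or $\|a_v\|^2\le\Lambda$ and $\|a_v\|_\infty>\tau$. By Markov's inequality and Lemma 5(ii), the exceptional fraction is at most $1/d_{j+1}+\beta\le2/d_{j+1}$. The term $s_3$ vanishes unless one of the $d_j$ sampled elements of $V$ is exceptional. This has probability at most $2d_j/d_{j+1}=2p^2$. Since $\mathbb Es_3^2\le p$, the Cauchy–Schwarz inequality gives $\mathbb E|s_3|\le\sqrt2\,p^{3/2}$.

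Now let $|C|\le Kb$, so that $C$ has probability at most $Kp$. By Hölder's inequality and $p^{1/4}\le1/8$,
$$|\mathbb E\,s\mathbf 1_C|\le(7p^2)^{1/4}(Kp)^{3/4}+p\,(Kp)^{1/2}+\sqrt2\,p^{3/2}\le2K^{3/4}p^{5/4}.$$
On the other hand, $\mathbb Es^2\ge p/2$ by Lemma 6(i). Every nonzero vector in the range of $\Pi$ is a multiple of such an $s$. Therefore either $\Pi=0$ or
$$\|\Pi\mathbf 1_C\|^2=n\max_s\frac{(\mathbb E\,s\mathbf 1_C)^2}{\mathbb Es^2}\le8K^{3/2}p^{3/2}n\le16K^{3/2}p^{1/2}\,b\le\epsilon b.\qquad\square$$

The entries of $\Pi$ may have either sign, so Theorem 8 makes no claim about small-set expansion in graphs.

## 6 Application to Weighted Low-Rank Approximation

Let $S\subseteq\mathbb R^n$ be a rational subspace orthogonal to $\mathbf 1$, with orthogonal projector $\Pi$. On $\mathbb R^{n\times n}$, consider
$$f(X)=\kappa\|X-I\|^2-(\kappa-1)\|\Pi\operatorname{diag}(X-I)\|^2.\tag{12}$$
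This is an instance of (2) with $A=I$. The weighting matrix has eigenvalue $1$ on $\operatorname{Diag}(S)$ and eigenvalue $\kappa$ on its orthogonal complement.

**Lemma 9.** *For the cost (12) and $k\le n$, the value $\operatorname{opt}_k$ is attained by a diagonal matrix, and*
$$\operatorname{opt}_k=\min_{s\in S,\ |C|=n-k}\Big(\kappa\sum_{i\in C}(1+s_i)^2+\frac{\kappa}{\kappa-1}\|s\|^2\Big).\tag{13}$$
*Consequently,*
$$\operatorname{opt}_k\ge\kappa(n-k)-\kappa(\kappa-1)\max_{|C|=n-k}\|\Pi\mathbf 1_C\|^2.\tag{14}$$
*The maximum in (14) may equally be taken over the sets of size $k$.*

*Proof.* Minimizing a quadratic over $S$ shows that
$$f(X)=\min_{s\in S}\Big(\kappa\|X-\operatorname{Diag}(\mathbf 1+s)\|^2+\frac\kappa{\kappa-1}\|s\|^2\Big).$$
Exchange the minimizations over $X$ and $s$, and apply the Eckart–Young theorem to $\operatorname{Diag}(\mathbf 1+s)$. This gives a diagonal minimizer and (13).

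To obtain (14), use $(1+s_i)^2\ge1+2s_i$ and minimize over $s\in S$. The last claim follows from $\Pi\mathbf 1=0$. □

**Theorem 10.** *Fix $\kappa>1$. For weighted low-rank approximation (2), with $r$ part of the input, the following tasks are NP-hard:*

*(i) $(t,\rho)$-approximation, for every $1\le t<\kappa$ and some $\rho=\rho(\kappa,t)>1$;*

*(ii) $(1,\rho)$-approximation, for every $1\le\rho<\kappa$;*

*(iii) $(t,\kappa/(16t))$-approximation, for every $1\le t\le\kappa/16$.*

*They remain NP-hard when $A=I$ and $W$ has no eigenvalues other than $1$ and $\kappa$.*

*Proof.* In each part we verify (10) for a cost of the form (12).

*Part (i).* Apply Theorem 8 with $K=\kappa$ and $\epsilon=(\kappa-t)/(2\kappa^2)$, and set $r:=b$.

If the formula is satisfiable, take the set $C$ of Theorem 8(i). The matrix $\kappa\operatorname{Diag}(\mathbf 1_C)$ has rank $b$, so
$$\begin{aligned}\operatorname{opt}_r&\le\kappa\big(n-b+(\kappa-1)^2b\big)-(\kappa-1)\kappa^2(1-\epsilon)b\\&=\kappa\big(n-\kappa b+\kappa(\kappa-1)\epsilon b\big)=:\theta .\end{aligned}$$
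Since $\kappa\epsilon<1$ and $b\le\epsilon n$, we have $0<\theta\le\kappa n$.

Suppose that the formula is far. Since $b\ge1/\epsilon$, we have $k\le(t+\epsilon)b\le Kb<n$. Inequality (14), applied with sets of size $k$, gives
$$\operatorname{opt}_k\ge\kappa(n-tb-\kappa\epsilon b)=\theta+\frac{\kappa b(\kappa-t)}2\ge\Big(1+\frac{\delta(\kappa-t)}2\Big)\theta .$$
We may therefore take $\rho=1+\delta(\kappa-t)/4$.

*Part (ii).* Apply Theorem 8 with $K=1$ and a small $\epsilon$, and set $r=k=n-b$.

If the formula is satisfiable, the matrix $I-\operatorname{Diag}(\mathbf 1_C)$ shows that
$$\operatorname{opt}_r\le\big(1+(\kappa-1)\epsilon\big)b=:\theta .$$
If it is far, then (14) gives
$$\operatorname{opt}_k\ge\kappa\big(1-(\kappa-1)\epsilon\big)b .$$
The ratio of these two bounds tends to $\kappa$ as $\epsilon\to0$.

*Part (iii).* One scale suffices here. Put $D:=\lceil4t\rceil$ and $p:=1/D$, and let $\eta>0$ be small. Apply Lemma 5 with $\Lambda=2D\kappa/\eta$, $\tau=\eta^2$ and $\beta=\eta$, taking $R$ so large that $n:=|\Omega(p,1)|\ge1/\eta$. Set $S:=T_1\mathcal A$ and $r:=pn$. Then $k\le(1/4+\eta)n$.

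If the formula is satisfiable, take $a$ from Lemma 5(i). The matrix $I+D\operatorname{Diag}(T_1a)$ has rank $r$ and cost $(D-1)n=:\theta$.

If it is far, let $s=T_1a$, with $a\in\mathcal A$, attain the minimum in (13). Since $\operatorname{opt}_k\le f(0)=\kappa n$, we have $\mathbb Es^2\le\kappa$, and so $|a|^2\le2D\kappa$. By Markov's inequality and Lemma 5(ii), at least a fraction $1-2\eta$ of the $v$ satisfy $\|a_v\|_\infty\le\eta^2$.

Conditionally on such a $v$, the variable $s$ is a sum of independent centered terms bounded by $\eta^2$. Let $\sigma^2$ be its conditional variance.

- If $\sigma\le\eta$, Cantelli's inequality shows that $s\ge-\eta$ with probability at least $1/2$.
- If $\sigma>\eta$, the Berry–Esseen theorem [She10] shows that the distribution function of $s/\sigma$ is within $\eta^2/\sigma<\eta$ of the standard normal one. Then $s\ge0$ with probability at least $1/2-\eta$.

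Thus at least $(1/2-2\eta)n$ coordinates satisfy $1+s_i\ge1-\eta$. At most $k$ of them are omitted from the sum in (13), so
$$\operatorname{opt}_k\ge\kappa n(1-\eta)^2(1/4-3\eta).$$
Since $D-1<4t$, this exceeds $\kappa\theta/(16t)$ for small $\eta$. □

The hardness does not require a rank proportional to the matrix size. Padding $A$ with zeros, and giving weight $\kappa$ to the new entries, leaves (13) unchanged. One may therefore assume $r\le n^\gamma$ for any fixed $\gamma>0$.

Theorem 10 also describes the task that a rank-adaptive method faces. Given a tolerance $\theta<f(0)$ with $\theta\ge0$, let $r_\theta$ be the least rank at which it can be met. Applying Corollary 4 with $t=\kappa$ to $r=1,2,\dots$ produces, for any fixed $\rho>1$, a matrix of cost at most $\rho\theta$ and rank at most $\lceil\kappa r_\theta\rceil$. By the proof of part (i), no smaller constant can replace $\kappa$ in this statement unless P = NP.

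**Corollary 11.** *Corollary 4 and parts (i)–(iii) of Theorem 10 hold for the minimization of $\|Mx-y\|^2$, where $I\preceq M^TM\preceq\kappa I$, with the rank replaced by the number of nonzero entries of $x$.*

*Proof.* The proofs in Section 4 apply with the moduli of the entries in place of the singular values.

For hardness, Lemma 9 shows that restricting (12) to diagonal matrices preserves all optimal values. The restricted cost is $\|x-\mathbf 1\|^2+(\kappa-1)\|(I-\Pi)(x-\mathbf 1)\|^2$. Write $\kappa-1=\sum_{j=1}^4g_j^2$ with rational $g_j$. Let $M$ be the vertical stack of $I$ and the four matrices $g_j(I-\Pi)$, and let $y:=M\mathbf 1$. □

Restricted condition numbers never exceed the unrestricted one. These lower bounds therefore also apply to guarantees stated in terms of a bound on the restricted condition number, as in [AS21].

## 7 Conclusions and perspectives

For smooth strongly convex costs, and assuming P ≠ NP, the curve $\alpha$ separates the rank–accuracy guarantees that are attainable in polynomial time from those that are not. For weighted low-rank approximation and sparse least squares, the condition number is the exact loss in accuracy when the rank is kept. It is also the exact loss in rank when the accuracy is kept.

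Several questions remain open. For quadratic costs and $1<t<\kappa$, the threshold is determined here only within a factor of 16. The reductions cover neither entrywise weights nor a fixed $r$. It is also left open whether the whole curve can be attained on (2) by a method that, like the one in [ZHG+16], stores only low-rank matrices.

## References

[AFS12] A. Argyriou, R. Foygel, and N. Srebro. Sparse prediction with the $k$-support norm. In *Advances in Neural Information Processing Systems*, 2012.

[ALM+98] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555, 1998.

[AS21] K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *Journal of Machine Learning Research*, 22, 2021. arXiv:2006.14571.

[AS22] K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. In *International Conference on Machine Learning*, 2022. arXiv:2204.08274.

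[BRS17] J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 13, 2017.

[FKT15] D. Foster, H. Karloff, and J. Thaler. Variable selection is hard. In *Conference on Learning Theory*, 2015.

[GG11] N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM Journal on Matrix Analysis and Applications*, 32(4):1149–1165, 2011.

[GRSW16] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Transactions on Algorithms*, 12(1), 2016.

[Hås01] J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4):798–859, 2001.

[JTK14] P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In *Advances in Neural Information Processing Systems*, 2014.

[Kho02] S. Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs. In *IEEE Symposium on Foundations of Computer Science*, 2002.

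[KTK79] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. Polynomial solvability of convex quadratic programming. *Soviet Mathematics Doklady*, 20, 1979.

[LB20] H. Liu and R. Foygel Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. *Information and Inference*, 9(4):899–933, 2020.

[LMW26] H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. Preprint, 2026.

[LO16] V. Larsson and C. Olsson. Convex low rank approximation. *International Journal of Computer Vision*, 120, 2016.

[MPS16] A. M. McDonald, M. Pontil, and D. Stamos. New perspectives on $k$-support and cluster norms. *Journal of Machine Learning Research*, 17, 2016.

[Nat95] B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, 24(2):227–234, 1995.

[Raz98] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.

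[RS10] P. Raghavendra and D. Steurer. Graph expansion and the unique games conjecture. In *ACM Symposium on Theory of Computing*, 2010.

[She10] I. G. Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. *Doklady Mathematics*, 82(3):862–864, 2010.

[ZHG+16] G. Zhou, W. Huang, K. A. Gallivan, P. Van Dooren, and P.-A. Absil. A Riemannian rank-adaptive method for low-rank optimization. *Neurocomputing*, 192:72–80, 2016.

[ZWJ14] Y. Zhang, M. J. Wainwright, and M. I. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *Conference on Learning Theory*, 2014.
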